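# On the Uncertainty Principle for Quaternion Circulant Matrices of Prime Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rank of a quaternion circulant matrix whose kernel is sparse and whose order is an odd prime $p$. For a nonzero complex kernel with $t$ nonzero entries, Tao's uncertainty principle says that the rank $r$ satisfies $t+r\ge p+1$. We show that this holds for all nonzero quaternion kernels exactly when $p\le 7$. For every $p$ we have instead $t+2r\ge p+2$, and the factor $2$ is optimal: the minimum of $t+r$ is $p/2+O(p^{0.458})$.

The possible ranks also have a gap. The nullity $p-r$ is either below $(t^2+3t)/4$ or above $p/2$. Nullity above $p/2$ can be attained with $t=O(p^{0.458})$, and it requires $t\ge(\log p)^{2-o(1)}$. As an application, we consider reconstruction of sparse kernels from left eigenvalues whose Fourier axis may vary with the frequency. At a critical sparsity, the worst-case number of eigenvalues needed jumps from $O(p^{0.916})$ to more than $p/2$.

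## 1 Introduction

Quaternion convolution treats a multichannel signal as a single sequence over the division algebra $\mathbb H$. Its matrix form is a circulant matrix $C$, determined by a kernel $(c_0,\dots,c_{N-1})$. Sfikas and Retsinas [1] showed that for every pure unit quaternion $\mu$, called an *axis*, the values

$$\lambda_k^\mu=\sum_{n=0}^{N-1}c_n\,e^{-\mu 2\pi kn/N}\tag{1}$$

of the Quaternion Fourier Transform (QFT) are left eigenvalues of $C$. They also showed that the $N$ values belonging to one axis determine $C$. Pan and Ng [2] reduced $C$ to diagonal blocks of size at most two.

In the complex domain, a basic fact about the Fourier transform is that a kernel and its spectrum cannot both be sparse. Call the nonzero entries of a kernel its *taps*; they need not be adjacent. Let $t\ge1$ be their number, and let $r$ be the rank of $C$, which is the number of nonzero Fourier coefficients. Donoho and Stark [3] proved $tr\ge N$. For prime $N=p$, Tao [4] deduced from Chebotarëv's theorem the much stronger inequality

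$$t+r\ge p+1.\tag{2}$$

It holds over every field of characteristic zero. It can fail in positive characteristic, where it is tied to the existence of good cyclic codes [5].

In this paper we ask whether (2) holds over $\mathbb H$. The freedom of axis in (1) makes the question natural. A fixed axis gives nothing new, but the axis may be chosen separately for each pair of frequencies $\pm k$. The smallest number of nonzero eigenvalues obtainable in this way is exactly the rank of $C$. An inequality of Donoho–Stark type is known for the two-sided discrete QFT [6], but to our knowledge the question about (2) has not been considered.

Our contributions, all for odd primes $p$ and nonzero kernels, are as follows.

1. Inequality (2) holds for all quaternion kernels if and only if $p\le7$. It holds at every $p$ for kernels with at most three taps, and it fails for some kernel with four taps at every large $p$ (cf. Proposition 3.12).
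2. We always have $t+2r\ge p+2$. The minimum of $t+r$ is $p/2+O(p^{0.458})$, asymptotically half of its complex value (cf. Propositions 3.3 and 3.13).
3. The nullity $p-r$ is less than $(t^2+3t)/4$ unless $C\overline C=0$, in which case it exceeds $p/2$. We call kernels of the latter kind *isotropic* (cf. Proposition 3.3).
4. The least number $\tau(p)$ of taps of an isotropic kernel satisfies
$$\tau(p)=\Omega\big((\log p/\log\log p)^2\big),\qquad \tau(p)=O(p^{0.458})$$
(cf. Propositions 3.6 and 3.10). Since $0.458<1/2$, both sides of the gap in item 3 are occupied while the gap is still wide. We do not determine the exact order of $\tau(p)$.
5. The gap produces a threshold for reconstructing sparse kernels from left eigenvalues with mixed axes (cf. Proposition 4.1).

Section 2 discusses what changes on passing from $\mathbb C$ to $\mathbb H$. Section 3 contains the theoretical results, Section 4 the application and explicit examples, and Section 5 concluding remarks. Notation and preliminaries are collected in the Appendix.

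## 2 Difficulties and Benefits associated with a free choice of axis

Three points separate our problem from the complex one.

a) *Different axes must be compared.* Fix an axis $\mu$ and a second axis $\nu\perp\mu$. Write $c_n=c_n'+\nu c_n''$ with $c_n',c_n''\in\mathbb R+\mathbb R\mu$. Then $\lambda_k^\mu=0$ only if the ordinary Fourier transforms of $c'$ and $c''$ both vanish at $k$. By (2), at most $t-1$ of the values $\lambda_k^\mu$ vanish. A single QFT therefore never displays a violation.

b) *Complexification loses the problem.* We have $\mathbb H\otimes_{\mathbb R}\mathbb C\cong\mathbb C^{2\times2}$, where a single nonzero tap can already be singular. Over $\mathbb H$ every tap is invertible. As we shall see, a very sparse kernel can lose half of its rank only if four squares of *real* polynomials sum to zero modulo $z^p-1$.

c) *There are no subgroups to use.* At composite lengths, sparse kernels of low rank come from subgroups. At prime length another mechanism is needed.

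The benefit of mixing axes is that a much sparser spectrum becomes available, while the Fourier basis remains orthonormal. Some kernels with $o(\sqrt p)$ taps have more than half of their Fourier coefficients equal to zero in such a basis.

## 3 Sparsity and rank: Quaternion Circulant Matrices, isotropic kernels and their connection

Throughout, $p$ is an odd prime and $\zeta=e^{2\pi\mathbf i/p}$. We use Tao's theorem [4, Theorem 1.1] in the following form.

**(T)** *A nonzero element of $\mathbb C[z]/(z^p-1)$ with $t$ terms vanishes at no more than $t-1$ of the $p$-th roots of unity.*

### 3.1 Rank of Quaternionic Circulant Matrices

We identify a kernel with the polynomial

$$f=\sum_{n\in\mathbb Z_p}c_nz^n=f_0+f_1\mathbf i+f_2\mathbf j+f_3\mathbf k\ \in\ \mathbb H[z]/(z^p-1),$$

where $z$ is central and the components $f_l$ are real. Its matrix has entries $C_{mn}=c_{m-n}$. Let $\bar f=\sum\bar c_nz^n$, and define

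$$\mathcal N(f)=f\bar f=f_0^2+f_1^2+f_2^2+f_3^2=\sum_{m,n}\langle c_m,c_n\rangle z^{m+n}.\tag{3}$$

This real polynomial is the kernel of $C\overline C$. It is the classical tool for locating zeros of quaternion polynomials (see e.g. [7]). We call $f$ *isotropic* if $f\ne0$ and $\mathcal N(f)=0$ modulo $z^p-1$.

Among the $p$-th roots of unity, let $Z_{\mathcal N}$ count the zeros of $\mathcal N(f)$, and let $Z_0$ count the common zeros of $f_0,\dots,f_3$.

**Proposition 3.1.** *For every kernel, $2(p-r)=Z_{\mathcal N}+Z_0$.*

Proof. We use a real form of the block reduction of [2]. For $1\le k\le(p-1)/2$ put $\theta=2\pi k/p$, and let $u_k=(\cos n\theta)_n$ and $v_k=(\sin n\theta)_n$. Together with the constant vector, these vectors form an orthogonal basis of $\mathbb R^p$. Put

$$A_k=\sum_n c_n\cos n\theta,\qquad B_k=\sum_n c_n\sin n\theta .$$

Then $Cu_k=u_kA_k+v_kB_k$ and $Cv_k=-u_kB_k+v_kA_k$. In this basis, $C$ consists of the $1\times1$ block $f(1)$ and the blocks

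$$M_k=\begin{pmatrix}A_k&-B_k\\B_k&A_k\end{pmatrix}.$$

Evaluating each component at $\zeta^{\pm k}$ gives

$$\mathcal N(f)(\zeta^{\pm k})=|A_k|^2-|B_k|^2\pm2\mathbf i\langle A_k,B_k\rangle.\tag{4}$$

If $B_k=0$, then $M_k$ is singular exactly when $A_k=0$. If $B_k\ne0$, put $q=B_k^{-1}A_k$. The equations $M_k(x,y)^T=0$ become $y=qx$ and $(1+q^2)x=0$. They have a nonzero solution exactly when $q$ is a pure unit, that is, when $|A_k|=|B_k|$ and $\langle A_k,B_k\rangle=0$. In both cases, $M_k$ is singular exactly when (4) vanishes.

Also, $M_k=0$ exactly when all components vanish at $\zeta^{\pm k}$. Thus a block of nullity $0$, $1$ or $2$ contributes $0$, $2$ or $4$, respectively, to $Z_{\mathcal N}+Z_0$. Finally $\mathcal N(f)(1)=|f(1)|^2$, so the root $1$ contributes $2$ if $f(1)=0$ and contributes $0$ otherwise. $\square$

An *axis assignment* is a family $(\mu_k)_{k\in\mathbb Z_p}$ of axes with $\mu_{-k}=\mu_k$. The vectors $p^{-1/2}(e^{\mu_k2\pi kn/p})_n$ are then orthonormal. Indeed, the two with indices $\pm k$ are columns of one QFT matrix, and they lie in $u_k\mathbb H+v_k\mathbb H$.

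**Corollary 3.1.1.** *The rank $r$ is the minimum, over all axis assignments, of the number of $k$ with $\lambda_k^{\mu_k}\ne0$.*

Proof. We have $\lambda_0^\mu=f(1)$ and $\lambda_{\pm k}^\mu=A_k\mp B_k\mu$. If $M_k$ is invertible, neither of the last two values vanishes for any axis. If $M_k=0$, both vanish. If $M_k$ has rank one, at most one vanishes, and one does for $\mu=B_k^{-1}A_k$. $\square$

**Lemma 3.2.** *Let $f\ne0$, and let $\delta$ be the dimension of the real span of its taps. Then $Z_0\le t-\delta$. If $\delta\le2$, then (2) holds.*

Proof. The components of $f$ also span a real space of dimension $\delta$. Some nonzero element of this space has zero coefficients at $\delta-1$ prescribed positions of the support. It has at most $t-\delta+1$ terms, so (T) gives $Z_0\le t-\delta$.

If $\delta\le2$ and $c$ is a tap, all entries of $c^{-1}C$ lie in a field $\mathbb R+\mathbb R\mu\cong\mathbb C$. The rank over $\mathbb H$ equals the rank over this field, so (T) gives (2). $\square$

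**Proposition 3.3 (Uncertainty inequality and rank gap).** *Let $f\ne0$ have $t$ taps and rank $r$.*

1. *We have $t+2r\ge p+2$.*
2. *If $f$ is not isotropic, then $p-r\le(t^2+3t)/4-1$.*
3. *If $f$ is isotropic, then $p-r\ge(p+1)/2$.*

Proof. (1) If $\delta\le2$, use (2) and $r\ge1$. Otherwise Proposition 3.1 and Lemma 3.2 give $2(p-r)\le p+t-3$.

(2) By (3), the nonzero polynomial $\mathcal N(f)$ has at most $t(t+1)/2$ terms. Hence $Z_{\mathcal N}\le t(t+1)/2-1$ by (T). Combine this with $Z_0\le t-1$ and Proposition 3.1.

(3) Here $Z_{\mathcal N}=p$. Also $Z_0\ge1$, since $|f(1)|^2=\mathcal N(f)(1)=0$. $\square$

The constant kernel gives equality in part 1. Part 2 is analogous to the square-root bound for odd-like words in duadic codes [8].

### 3.2 Construction of sparse isotropic kernels

For polynomials $g,h$ with complex coefficients, (3) gives

$$\mathcal N(gh)=\mathcal N(g)\mathcal N(h),\qquad \mathcal N(g+h\mathbf j)=\mathcal N(g)+\mathcal N(h).\tag{5}$$

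We therefore look for sparse $g,h$ with opposite norms. Put

$$\sigma(x)=x^2-x^{-2},\qquad\text{so that}\quad\sigma(x^{-1})=-\sigma(x).$$

For integers $a\ge1$ and $k\ge0$, define the complex Laurent polynomials

$$H_a(x)=\begin{cases}\displaystyle\prod_{l=1}^{(a-1)/2}\big(x^2-e^{2\pi\mathbf il/a}x^{-2}\big),&a\text{ odd},\\[3mm]\displaystyle\prod_{l=1}^{a-1}\big(x-e^{\pi\mathbf il/a}x^{-1}\big),&a\text{ even},\end{cases}\qquad T_k(x)=\prod_{l=0}^{k-1}H_3\big(x^{3^l}\big).$$

**Lemma 3.4.** *We have*

$$\sigma(x)\,\mathcal N\big(H_a(x)T_k(x^a)\big)=\sigma\big(x^{3^ka}\big).\tag{6}$$

*The polynomial $T_k$ has at most $2^k$ terms. The exponents of $H_a$ lie in $[-(a-1),a-1]$. They are congruent to $a-1$ modulo $2$, and also modulo $4$ if $a$ is odd.*

Proof. Pair each factor of $H_a$ with its conjugate. In the odd case this produces all $a$-th roots of unity other than $1$, in the variable $x^4$. In the even case it produces all $2a$-th roots of unity other than $\pm1$, in the variable $x^2$. Either way,

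$$\mathcal N(H_a(x))=x^{-2(a-1)}\,\frac{x^{4a}-1}{x^4-1}=\frac{\sigma(x^a)}{\sigma(x)}.$$

Equation (6) follows by telescoping. The other claims are read off from the factors, noting that $H_3$ has two terms. $\square$

The telescoping is modelled on the classical product $\prod_l(1+\zeta^{2^l})$. That product shows that $-1$ is a sum of two squares in $\mathbb Q(\zeta)$ when $2$ has even order modulo $p$ (see [9] for this criterion). Here we need to treat every $p$ and to control the number of terms.

**Proposition 3.5.** *Suppose $p=3^{k+l}ad+c$ with integers $k,l\ge0$ and $a,c,d\ge1$. Put $y=z^{3^ka}$. Then*

$$f=\sigma(z)H_c(z)H_a(z)T_k(z^a)\;+\;\sigma(y)H_d(y)T_l(y^d)\,\mathbf j\tag{7}$$

*is isotropic and has at most $2^k(a+c+1)+2^l(d+2)$ taps. If $a$ and $c$ are odd, the factor $a+c+1$ can be replaced by $(a+c)/2+1$.*

Proof. Write (7) as $g+h\mathbf j$. By (5) and (6),

$$\mathcal N(g)=\sigma(z^c)\sigma(y),\qquad\mathcal N(h)=\sigma(y)\sigma\big(y^{3^ld}\big).$$

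Modulo $z^p-1$ we have $y^{3^ld}=z^{p-c}=z^{-c}$. Hence $\mathcal N(h)=-\mathcal N(g)$, and $\mathcal N(f)=0$.

Both $c$ and $3^ka$ lie in $[1,p-1]$, and $\sigma(\zeta^m)\ne0$ whenever $p\nmid m$. Thus $\mathcal N(g)(\zeta)\ne0$, which gives $f\ne0$.

The exponents of $\sigma H_cH_a$ lie in $[-(a+c),a+c]$. They are congruent to $a+c$ modulo $2$, and modulo $4$ if $a,c$ are odd. Likewise $\sigma H_d$ has at most $d+2$ terms. The tap counts follow. $\square$

There are two savings in (7). First, the costs of $a$ and $d$ add, although $a$ and $d$ multiply in the expression for $p$. This alone gives $O(\sqrt p)$ taps. Second, each factor $H_3$ triples an exponent while only doubling the number of terms. This takes us below the square root.

**Proposition 3.6.** *We have $\tau(p)=O(p^\gamma)$, where $\gamma=\log9/\log(243/2)<0.458$.*

Proof. We may assume that $p$ is large. Choose $l$ with $(243/2)^l\le p<(243/2)^{l+1}$, and set

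$$X=p/3^l,\qquad L=2^l,\qquad w=\big\lceil2\sqrt{LX}\,\big\rceil,\qquad\Delta=w^2-4LX.$$

Then $LX=\Theta(81^l)$, $w=\Theta(9^l)$ and $0\le\Delta<2w$.

The concave function $\varphi(s)=s(w-Ls)$ takes the value $X$ at

$$s_0=\frac{w-\sqrt\Delta}{2L}=\Theta\big((9/2)^l\big),$$

and it is increasing on $[0,s_0]$. Let $d=\lfloor s_0\rfloor$ and $a=w-Ld$. These are positive integers with $ad=\varphi(d)$. By concavity,

$$0\le X-ad\le\varphi'(d)=w-2Ld\le\sqrt\Delta+2L=O(3^l).$$

Therefore $c=p-3^lad$ satisfies $0\le c=O(9^l)$. It is nonzero because $3\nmid p$. Proposition 3.5 with $k=0$ gives an isotropic kernel with at most

$$a+c+1+2^l(d+2)=O(9^l)=O(p^\gamma)$$

taps. $\square$

The same factors show that no bound linear in $t$ can hold in Proposition 3.3(2).

**Proposition 3.7.** *For every prime $p\ge5$ there is a non-isotropic kernel with $O(p^{0.731})$ taps and nullity at least $(p-1)/2$.*

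Proof. Choose $k\ge1$ with $(9/2)^k\le p<(9/2)^{k+1}$. Write $p=3^ka+c$ with $1\le c<3^k$, and take

$$f=H_a(z)T_k(z^a)+H_c(z)\mathbf j.$$

This kernel has at most $2^ka+c=O(3^k)$ taps, and $\log3/\log(9/2)<0.731$.

By (6), $\sigma(z)\mathcal N(f)=\sigma(z^{p-c})+\sigma(z^c)=0$. Hence $Z_{\mathcal N}\ge p-1$, and Proposition 3.1 gives the nullity bound. Since $\mathcal N(H_m)(1)=m$ for every $m$, we have $\mathcal N(f)(1)=3^ka+c=p\ne0$. $\square$

### 3.3 A lower bound for isotropic kernels

Fix an isotropic kernel with support $S\subset\mathbb Z_p$ and $t=|S|\ge2$. Each coefficient in (3) vanishes, which gives the following property.

**(∗)** *If $s,s'\in S$, possibly equal, satisfy $\langle c_s,c_{s'}\rangle\ne0$, then $s+s'$ is also the sum of a different unordered pair from $S$.*

This resembles the definition of a set with no unique sums, for which the minimum size is known to be of order $(\log p)^2$ (see [11]). That result does not apply directly, because sums of positions with orthogonal taps may be unique.

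We adapt a block-merging method from that subject. It consists of Bedert's choice of extreme points [10] and the sampling and contraction steps presented by Hou and Yang [11, Section 2], who also describe the earlier work of He, Davis and Li. The additional ingredient is a colouring of the taps, which uses the bounded dimension of $\mathbb H$.

For $D\subset\mathbb Z_p$, let $\|x\|_D$ be the least number of summands from $D\cup(-D)$ needed to represent $x$, or $\infty$ if there is no representation. For an integer $R\ge1$, a *$(D,R)$-partition* is a partition of $S$ into nonempty blocks $S_1,\dots,S_n$ with $\|s-s'\|_D\le R$ within each block.

**Lemma 3.8.** *Suppose a $(D,R)$-partition is given and $p>(4R)^{|D|}$. Then there are points $e_i\in S_i$ such that*

$$s\in S_i,\quad s'\in S_j,\quad s+s'=e_i+e_j\quad\Longrightarrow\quad s=e_i,\quad s'=e_j,$$

*including when $i=j$. In particular, $n\ge2$.*

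Proof. Divide $[0,1)^D$ into $(4R)^{|D|}$ equal half-open cubes. Two of the $p$ points $(\alpha g/p\bmod1)_{g\in D}$, $\alpha\in\mathbb Z_p$, lie in one cube. Let $\alpha\ne0$ be the difference of their parameters, and let $\ell(x)$ be the least absolute residue of $\alpha x$. Then $|\ell(g)|<p/(4R)$ for $g\in D$. Consequently $|\ell(x)|<p/4$ whenever $\|x\|_D\le R$.

Fix $b_i\in S_i$, and choose $e_i\in S_i$ maximizing $\ell(e_i-b_i)$. If $s+s'=e_i+e_j$ as in the statement, then

$$[\ell(e_i-b_i)-\ell(s-b_i)]+[\ell(e_j-b_j)-\ell(s'-b_j)]$$

is a multiple of $p$ of absolute value less than $p$. It is therefore zero. Both brackets are nonnegative, so both vanish, and injectivity of $\ell$ gives the implication.

If $n=1$, the sum $e_1+e_1$ would contradict (∗). $\square$

**Lemma 3.9.** *Let $\epsilon=10^{-6}$. Under the hypotheses of Lemma 3.8, there is a $(D',10R)$-partition with at most $(1-\epsilon/2)n$ blocks and $|D'|\le|D|+O(\sqrt n)$.*

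Proof. If $n\le320$, add all $e_i$ to $D$ and merge all blocks. The resulting block has diameter at most $2R+2$. We assume from now on that $n>320$.

Given $D'\supset D$, join distinct indices $i,j$ by an edge if $\|e_i-e_j\|_{D'}\le4R$. Call an index *linked* if it lies on an edge. Enlarging $D'$ preserves links.

It suffices to link $\epsilon n$ indices by adding $O(\sqrt n)$ elements to $D$. Indeed, a minimal set of edges covering the linked indices is a disjoint union of stars, each with at least two vertices. Merging the blocks of each star removes at least $\epsilon n/2$ blocks, and the new diameters are at most $R+8R+R$.

*Colouring.* Colour $i$ by the signs ($-$, $0$ or $+$) of the four coordinates of $c_{e_i}$. There are $80$ possible colours, and taps of the same colour have positive inner product. Let $I$ be a colour class with $|I|\ge n/80$.

For each unordered pair of distinct $i,j\in I$, property (∗) gives a second representation of $e_i+e_j$. Let its summands lie in blocks $u=u(i,j)$ and $v=v(i,j)$, where both functions are symmetric in $i,j$. By Lemma 3.8,

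$$\{u,v\}\ne\{i,j\},\qquad\|e_i+e_j-e_u-e_v\|_D\le2R.\tag{8}$$

If $\{u,v\}$ meets $\{i,j\}$, cancellation in (8) shows that $i$ or $j$ is already linked. So if both are unlinked, then $v\ne j$, and adding $e_i$ and $e_u$ to $D'$ links $j$ to $v$.

*Frequent values.* Start with $D'=D$, and let $J$ be the set of currently unlinked members of $I$. Suppose some $i\in J$ and some $u$ satisfy $u(i,j)=u$ for at least $\sqrt n$ indices $j\in J\setminus\{i\}$. Add $e_i$ and $e_u$, which links all those indices, and repeat. This stops after at most $\sqrt n$ steps.

If now $|J|\le|I|/2$, at least $n/160$ indices are linked and we are done. Otherwise $|J|>n/160$ and $|J|-1>n/320$.

*Sampling.* Choose independent random sets $X,Y\subset\{1,\dots,n\}$, including each index independently with probability $\rho=n^{-1/2}$. Add $e_i$ to $D'$ for all $i\in X\cup Y$.

Fix $j\in J$, and put $W_u=\{i\in J\setminus\{j\}:u(i,j)=u\}$. These sets are disjoint. By symmetry and the stopping rule, $|W_u|<\sqrt n$. The events "$u\in Y$ and $W_u\cap X\ne\emptyset$" are independent as $u$ varies, and their probabilities satisfy

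$$\rho\big(1-(1-\rho)^{|W_u|}\big)\ge\frac{|W_u|}{2n}.$$

Each of these events links $j$. Hence $j$ becomes linked with probability at least $1-e^{-1/640}\ge1/1280$.

The number $Z$ of linked indices therefore satisfies $\mathbb EZ\ge n/204800\ge2\epsilon n$. Since $\mathbb E(|X|+|Y|)=2\sqrt n$, some outcome has

$$Z-\tfrac12\epsilon\sqrt n\,(|X|+|Y|)\ge\epsilon n.$$

For this outcome $Z\ge\epsilon n$. As $Z\le n$, we also have $|X|+|Y|\le2\sqrt n/\epsilon$. $\square$

**Proposition 3.10.** *We have $\tau(p)=\Omega\big((\log p/\log\log p)^2\big)$.*

Proof. Begin with singleton blocks, $D=\emptyset$ and $R=1$. Apply Lemma 3.9 for as long as $p>(4R)^{|D|}$. The number of blocks decreases geometrically, so the process stops after $O(\log t)$ steps. At that point $\log R=O(\log t)$, and summing a geometric series gives $|D|=O(\sqrt t)$. Thus

$$\log p\le|D|\log(4R)=O(\sqrt t\,\log t).$$

Either $t\ge(\log p)^2$ or $\log t\le2\log\log p$, and the claim follows in both cases. $\square$

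The same bound holds for every nonzero kernel of nullity above $p/2$, because a non-isotropic one needs $\Omega(\sqrt p)$ taps by Proposition 3.3(2).

### 3.4 Connection to the uncertainty principle

Replacing $f(z)$ by $z^bf(z^m)$, with $p\nmid m$, permutes the rows and columns of $C$. It preserves $t$, $r$ and isotropy. We may therefore apply invertible affine maps to the support.

**Lemma 3.11.** *If the support of $f\ne0$ lies in an arithmetic progression of length $L\le p$, then $p-r\le L-1$.*

Proof. We may assume that the support lies in $\{0,\dots,L-1\}$ and that $c_0\ne0$. A solution of $Cx=0$ satisfies $x_m=-c_0^{-1}\sum_{l=1}^{L-1}c_lx_{m-l}$. It is therefore determined by $L-1$ consecutive entries. $\square$

**Proposition 3.12 (Validity of the complex inequality).**

1. *Inequality (2) holds for all nonzero kernels with $t\le3$.*
2. *It holds for all nonzero kernels of length $p$ if and only if $p\le7$.*
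3. *For every sufficiently large $p$, it fails for some kernel with $t=4$.*

Proof. (1) By Lemma 3.2 we may assume $t=\delta=3$, so that $Z_0=0$. Then $f(1)\ne0$, and $\mathcal N(f)$ is nonzero with at most six terms. Hence $Z_{\mathcal N}\le5$, and $p-r\le2$ by Proposition 3.1.

(2) If $t\ge p-2$, the support is an arithmetic progression, and Lemma 3.11 gives (2). For $p\le7$, this and part 1 leave only the case $p=7$, $t=4$.

A three-element subset of $\mathbb Z_7$ is affinely equivalent to $\{0,1,x\}$. It is a progression for $x=2,4,6$, and it is equivalent to $\{3,5,6\}$ for $x=3,5$. Taking complements, we need only consider the support $\{0,1,2,4\}$. For this support the constant coefficient of $\mathcal N(f)$ is $|c_0|^2\ne0$, so $Z_{\mathcal N}\le6$. By Lemma 3.2 we may assume $\delta\ge3$, so $Z_0\le1$. Hence $p-r\le3$, as required.

Now let $p\ge11$. Put $c=1$ if $p\equiv3\pmod4$, and $c=3$ otherwise. Then $a=(p-c)/2$ is odd and $p\ge c+10$. Use (7) with $k=l=0$ and $d=2$.

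The first summand is supported in a progression of $(a+c)/2+1$ points with endpoints $\pm(a+c)$. The second is supported in $\{\pm a,\pm3a\}$. Since $a+c\equiv-a\pmod p$, these sets share two points. Therefore

$$t\le\frac{a+c}{2}+3=\frac{p+c}{4}+3\le\frac{p+1}{2}.$$

Proposition 3.3(3) gives $r\le(p-1)/2$, so $t+r\le p$.

(3) Take $S=\{0,1,3,4\}$, for which $S+S=\{0,1,\dots,8\}$. The linear map

$$G\longmapsto\sum_{m,n\in S}G_{mn}z^{m+n}$$

sends the real symmetric $4\times4$ matrices onto the real polynomials of degree at most $8$. It is thus an open map. It sends the identity to

$$1+z^2+z^6+z^8=(1+z^2)(1+z^6),$$

whose roots, counted with multiplicity, form four non-real conjugate pairs on the unit circle.

For large $p$, approximate these by four *distinct* conjugate pairs of $p$-th roots of unity. The monic polynomial with the new roots is the image of a matrix $G$ near the identity. Such a $G$ is positive definite, so it is the Gram matrix of four nonzero quaternions $c_0,c_1,c_3,c_4$. The resulting kernel has $Z_{\mathcal N}=8$, and hence nullity at least $4$. $\square$

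Let $U(p)$ be the minimum of $t+r$ over nonzero quaternion kernels. Its complex counterpart equals $p+1$.

**Proposition 3.13 (Asymptotic value).** *For all sufficiently large $p$, every kernel attaining $U(p)$ is isotropic, and*

$$\frac p2+\frac{\tau(p)}2<U(p)<\frac p2+\tau(p).$$

*In particular, $U(p)=p/2+O(p^{0.458})$.*

Proof. An isotropic kernel with $\tau(p)$ taps has $r\le(p-1)/2$, which gives the upper bound.

By Proposition 3.3(1), every nonzero kernel satisfies $t+r>(p+t)/2$. A minimizing kernel therefore has $t<2\tau(p)=O(p^{0.458})$. If it were not isotropic, Proposition 3.3(2) would give $r\ge p-O(p^{0.916})$. For large $p$ this contradicts the upper bound. So the kernel is isotropic, $t\ge\tau(p)$, and the lower bound follows. $\square$

The same kernels have $t=o(p)$ and $r<p/2$. Hence the factor $2$ in Proposition 3.3(1) cannot be replaced by any smaller constant.

## 4 Proof-of-Concept Application: Reconstruction from left eigenvalues with mixed axes

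A kernel is determined by all $p$ left eigenvalues belonging to one axis [1, Proposition 3.6]. If it has at most $t$ taps, with $2t\le p$, any $2t$ of these already distinguish it from all other such kernels. This follows by applying Section 2(a) to the difference of two kernels.

We now let the axis depend on the frequency. Define $M(t,p)$ as the least $m$ with the following property: for every axis assignment and every set $K$ of $m$ frequencies, the values $(\lambda_k^{\mu_k})_{k\in K}$ distinguish all kernels with at most $t$ taps.

**Proposition 4.1.** *Let $t\ge1$.*

1. *If $2t<\tau(p)$, then $M(t,p)\le t^2+3t/2=O(p^{0.916})$.*
2. *If $2t\ge\tau(p)$, then $(p+3)/2\le M(t,p)\le p/2+t$.*

Proof. The values (1) are additive in the kernel. The differences of distinct kernels with at most $t$ taps are exactly the nonzero kernels with at most $2t$ taps. By Corollary 3.1.1, $M(t,p)-1$ is the largest nullity of such a kernel.

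If $2t<\tau(p)$, none of these kernels is isotropic, and Propositions 3.3(2) and 3.6 give part 1. Otherwise one of them is isotropic, and Proposition 3.3(3) gives the lower bound in part 2. The upper bound follows from Proposition 3.3(1). $\square$

Thus, at the critical sparsity, one additional tap raises the required fraction of frequencies from $o(1)$ to more than one half.

*An example at the first exceptional prime.* For $p=11$, take $f=f_1\mathbf i+f_2\mathbf j+f_3\mathbf k$ with

$$f_1=z+z^2-z^3-z^{-3},\qquad f_2=z^{-1}+z^{-2}-z^3-z^{-3},\qquad f_3=z-z^2-z^{-1}+z^{-2}.$$

Direct expansion gives

$$f_1^2+f_2^2+f_3^2=2\,(z^6-z^5-z^{-5}+z^{-6}),$$

which vanishes when $z^{11}=1$. The taps are pure quaternions, so $\overline C=-C$ and $C^2=0$. Applying this six-tap filter twice annihilates every signal. Its rank is at most $5$, and Lemma 3.11 shows that it is exactly $5$. Hence $t+r=11<p+1$.

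*Examples of the gap.* If $p=2\cdot3^n+1$ is prime, apply Proposition 3.5 with $a=c=1$, $d=2$, $k=\lceil n/2\rceil$ and $l=\lfloor n/2\rfloor$. This gives at most $2^{k+1}+2^{l+2}=O(p^{0.316})$ taps. Table 1 evaluates our bounds for $n=6,9,17$.

| Length $p$ | Taps, at most | Complex kernel: nullity at most | Non-isotropic kernel: nullity at most | Kernel (7): nullity at least |
|---:|---:|---:|---:|---:|
| 1,459 | 48 | 47 | 611 | 730 |
| 39,367 | 128 | 127 | 4,191 | 19,684 |
| 258,280,327 | 2,048 | 2,047 | 1,050,111 | 129,140,164 |

**Table 1.** Nullity bounds for nonzero kernels with the stated number of taps. No such quaternion kernel has nullity strictly between the last two columns.

## 5 Conclusion

At odd prime length, the inequality $t+r\ge p+1$ extends to all quaternion kernels only for $p\le7$. For large $p$, the minimum of $t+r$ is asymptotically $p/2$. The minimizers are isotropic kernels, whose ranks are separated by a gap from those of all other equally sparse kernels.

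The second-order term of this minimum is $\tau(p)$, up to a factor of two. It remains open whether $\tau(p)$ is bounded below by a positive power of $p$. It is also open how fast the nullity of a non-isotropic kernel can grow with $t$. Propositions 3.3 and 3.7 place the best exponent between $1.36$ and $2$.

## References

[1] G. Sfikas and G. Retsinas. On the matrix form of the quaternion Fourier transform and quaternion convolution. arXiv:2307.01836.

[2] J. Pan and M. K. Ng. Block diagonalization of quaternion circulant matrices with applications. arXiv:2302.04086.

[3] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49 (1989), 906–931.

[4] T. Tao. An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* 12 (2005), 121–127.

[5] S. Evra, E. Kowalski and A. Lubotzky. Good cyclic codes and the uncertainty principle. arXiv:1703.01080.

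[6] Y. Yang, K. I. Kou and C. Zou. Discrete uncertainty principle in quaternion setting and application in signal reconstruction. arXiv:1903.00193.

[7] A. Pogorui and M. Shapiro. On the structure of the set of zeros of quaternionic polynomials. *Complex Variables* 49 (2004), 379–389.

[8] J. S. Leon, J. M. Masley and V. Pless. Duadic codes. *IEEE Trans. Inform. Theory* 30 (1984), 709–714.

[9] B. Fein, B. Gordon and J. H. Smith. On the representation of $-1$ as a sum of two squares in an algebraic number field. *J. Number Theory* 3 (1971), 310–315.

[10] B. Bedert. On unique sums in Abelian groups. *Combinatorica* 44 (2024), 269–298.

[11] J. Hou and K. Yang. Random repair trees and the least size of a set with no unique sums. arXiv:2612.42742.

[12] F. Zhang. Quaternions and matrices of quaternions. *Linear Algebra Appl.* 251 (1997), 21–57.

## Appendix

### A Notation conventions

Indices and frequencies lie in $\mathbb Z_p=\mathbb Z/p\mathbb Z$. The word *kernel* always means a convolution filter. Its rank and nullity are those of its circulant matrix.

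A bar conjugates the coefficients of a polynomial or the entries of a matrix. It neither inverts $z$ nor transposes. The notation $\mathcal N$ is also used for Laurent polynomials before reduction modulo $z^p-1$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

### B Preliminaries on Quaternion Algebra

We identify $\mathbb C$ with $\mathbb R+\mathbb R\mathbf i\subset\mathbb H$. The Euclidean inner product on $\mathbb H\cong\mathbb R^4$ is

$$\langle a,b\rangle=\operatorname{Re}(a\bar b)=\operatorname{Re}(\bar ba).$$

The solutions of $q^2=-1$ are exactly the pure unit quaternions. Each of them generates a subfield $\mathbb R+\mathbb Rq$ isomorphic to $\mathbb C$.

Column vectors form a right vector space over $\mathbb H$. The rank of a matrix is the dimension of its image, and the rank–nullity formula holds. Gaussian elimination shows that a matrix with entries in a subfield has the same rank over that subfield as over $\mathbb H$. See [12] for further background.
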